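# Complete samples from sub-sampled Gaussian vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many complete observations of a Gaussian vector with unknown covariance matrix can be produced from observations with missing coordinates. For an arbitrary missing pattern, we give a polynomial time procedure that turns $T$ incomplete vectors into $(1-\epsilon)(1-f)T$ vectors that are close in total variation to independent complete samples. Here $f$ is the classical largest fraction of missing information, and the factor $1-f$ cannot be improved. The procedure needs each pair of variables to be seen together $\kappa^2n$ times, up to logarithmic factors, where $n$ is the dimension and $\kappa$ the condition number. For uniform sub-sampling this requirement is sharp up to logarithms: below order $\kappa^2n$, not even one complete sample can be produced. As an application, active sub-sampling of $m$ variables at a time yields $(1-\epsilon)T$ complete samples perturbed by white noise of variance $O(\operatorname{tr}(\Sigma)/m)$.

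## 1. Introduction

Let $x\sim N(0,\Sigma)$ be a vector in $\mathbb R^n$ with unknown covariance matrix. Of each of $T$ independent copies we see only some coordinates. In the model of Pavez and Ortega [1], coordinate $i$ is kept with probability $p_i$. These probabilities are either imposed by the sensors or chosen under a budget $\sum_ip_i\le m$.

Pavez and Ortega bound the error of an unbiased estimator, and suggest that active sub-sampling is nearly as good as complete observation when $\Sigma$ has small effective rank. Other work finds that with $p_i=p$, many complete data error bounds remain valid with $p^2T$ in place of $T$. Each of these comparisons concerns one estimator, one loss and one class of matrices. Behind them is a single question: how many complete samples are the incomplete ones worth?

We answer it by producing the complete samples. Our output is close in total variation to an i.i.d. sample from the true distribution. Hence any estimator, test or confidence set designed for complete data can be run on it and keeps its guarantee. We prove three results.

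- Fisher information decides, up to a factor $1\pm\epsilon$, which observation schemes can be converted into which (Theorem 1). This holds for arbitrary patterns, as soon as the pair counts are nearly linear in $n$.
- With smaller pair counts the conclusion fails completely, even for adaptive sampling (Theorem 2).
- The suggestion of [1] is correct for all inference tasks at once, if the complete observations carry a small amount of white noise (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results, and Section 5 applies them to active sampling. Sections 6 and 7 contain the remaining proofs, and Section 8 concludes.

## 2. Related work

Error bounds for covariance estimation with missing data are given in [1, 2, 3, 4], for structured matrices and graphical models in [5, 6], and for compressive measurements in [7]. In spiked models, missing entries affect the asymptotic spectrum much like additional noise [8]. These papers analyze particular losses, while we compare the experiments themselves.

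The fraction of missing information comes from Orchard and Woodbury [9]. It governs the convergence rate of the EM algorithm [10] and the efficiency of multiple imputation [11]. In fixed dimension, Le Cam's theory [12] shows that Fisher information determines the local asymptotic comparison of experiments. Asymptotic equivalence is also known for stationary Gaussian sequences [13]. In our regime the usual normal approximation is unavailable: even with complete data, the sample covariance matrix is close to Gaussian in total variation only when $T\gg n^3$ [14].

The closest high dimensional results are average-case reductions. Brennan and Bresler [15] map planted submatrix problems to sparse PCA. Bresler and Harbuzova [16] map the sparse spiked covariance model to the spiked Wigner model when $T\gg n^2$, and on part of the computational threshold when $T\gg n$. Sample amplification [17] and Wishart thinning [18] generate Gaussian samples without learning $\Sigma$, using the sample covariance matrix as a sufficient statistic. These works concern complete data. With missing data that statistic is no longer sufficient, since each observed subset contributes the inverse of a different submatrix of $\Sigma$ to the likelihood.

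We borrow several devices. Splitting a Gaussian observation and padding its noise are standard in average-case reductions [19, 20]. Polynomial approximation of a matrix square root is a standard sampling method [21]. Proposition 3 discretizes Föllmer's process [22], and our lower bound adapts the score argument used in differential privacy [23].

## 3. Problem formulation

### 3.1. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sigma_S$ for a principal submatrix. The letter $h$ denotes a symmetric $n\times n$ matrix. The letters $c,C$ denote positive absolute constants, and
$$\Theta_\kappa=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I\}.$$
Running times count real arithmetic operations, Gaussian draws and symmetric eigendecompositions.

### 3.2. Designs and their information

A *design* is a list of known matrices $B_t\in\mathbb R^{m_t\times n}$ and $D_t\succeq0$. Its data are independent vectors
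$$y_t\sim N(0,\Gamma_t(\Sigma)),\qquad \Gamma_t(\Sigma)=B_t\Sigma B_t^\top+D_t .$$
Its Fisher information is the quadratic form
$$\mathcal I_\Sigma(h)=\frac12\sum_t\big\|\Gamma_t(\Sigma)^{-1/2}B_thB_t^\top\Gamma_t(\Sigma)^{-1/2}\big\|_F^2 .$$
A *pattern* is a design in which $D_t=0$ and $B_t$ selects a set $S_t$ of coordinates. Its pair counts are $N_{ij}=\#\{t:i,j\in S_t\}$, and $N_{\min}=\min_{i,j}N_{ij}$. Random sets that are independent of the data are handled by conditioning.

## 4. Conversion error

**Definition 1** ([12]). A *conversion with error $\rho$ on $\Theta$* is a randomized map, not depending on $\Sigma$, with the following property. For every $\Sigma\in\Theta$, it sends the data of a source design to an output whose law is within total variation $\rho$ of the data of a target design.

**Definition 2.** The *effective sample size* of a pattern is
$$N^*(\Sigma)=\min_{h\neq0}\frac{\mathcal I_\Sigma(h)}{\frac12\|\Sigma^{-1/2}h\Sigma^{-1/2}\|_F^2}.$$

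Thus $N^*=(1-f)T$, where $f$ is the largest fraction of missing information. On $\Theta_\kappa$ we have
$$N_{\min}/\kappa^2\le N^*(\Sigma)\le N_{\min}.\tag{1}$$
The lower bound follows from $2\mathcal I_\Sigma(h)\ge\sum_{i,j}N_{ij}h_{ij}^2$. For the upper bound take $h=e_ie_j^\top+e_je_i^\top$. The upper bound is attained by diagonal $\Sigma$.

Throughout, $0<\epsilon\le1/2$, $0<\rho\le1/4$ and $L=\log(nM/\rho)$, where $M$ bounds the total number of scalars in the source and the target. In Corollary 1 and Theorem 3 we take $M=3nT$. Our main result is proved in Section 6.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Consider a source and a target design with information $\mathcal I_\Sigma$ and $\mathcal I'_\Sigma$. Suppose that $|h|^2=\sum_t\|B_thB_t^\top\|_F^2$, summed over the source, defines a norm. Suppose that every observation of either design satisfies*
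$$\kappa^2m_t\|B_thB_t^\top\|_F^2\le(\epsilon/L)^{C_0}\,|h|^2\quad\text{for all }h.\tag{2}$$
*Let $\Theta$ be the set of covariance matrices with $\kappa^{-1}I\preceq\Gamma_t(\Sigma)\preceq I$ for all observations of both designs.*

1. *There is a polynomial time conversion with error $\rho$ on $\{\Sigma\in\Theta:\ \mathcal I'_\Sigma\le(1-\epsilon)\mathcal I_\Sigma\}$.*
2. *If $\Sigma\in\Theta$, $\mathcal I_\Sigma(h)=1$ and $\mathcal I'_\Sigma(h)\ge1+\epsilon$, then every conversion has error at least $c\epsilon$ on $\{\Sigma,\Sigma+h\}$.*

For patterns, $|h|^2\ge N_{\min}\|h\|_F^2$ and $m_t\le n$. Taking complete samples as the target gives the following.

**Corollary 1.** *Take any pattern with $N_{\min}\ge\kappa^2n(L/\epsilon)^{C_0}$. Its data can be converted in polynomial time into $N$ complete samples, with error $\rho$ on*
$$\{\Sigma\in\Theta_\kappa:\ N\le(1-\epsilon)N^*(\Sigma)\}.$$
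*If instead $N\ge(1+\epsilon)N^*(\Sigma)$ for some $\Sigma\in\Theta_\kappa$, every conversion has error at least $c\epsilon$ on the Frobenius ball of radius $\sqrt{2/N_{\min}}$ around $\Sigma$.*

Under uniform sub-sampling $N_{\min}\approx p^2T$. The data are then worth between about $p^2T/\kappa^2$ and $p^2T$ complete samples, and $N^*(\Sigma)$ gives the exact constant. Any event of probability $\pi$ for a complete data procedure has probability $\pi\pm\rho$ after conversion, whatever the loss or the structure imposed on $\Sigma$. The conversion does not learn the distribution, which takes order $n^2$ complete samples in total variation.

The requirement on $N_{\min}$ cannot be dropped.

**Theorem 2.** *There are absolute constants $c,\rho_0>0$ for which the following holds. Let $\kappa\ge4$ and $1\le m\le cn$. Suppose each $S_t$ has at most $m$ elements and is a randomized function of the earlier observations. If $T$ such observations can be converted into one complete sample with error $\rho_0$ on $\Theta_\kappa$, then*
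$$(m/n)^2\,T\ge c\,\kappa^2n .$$

For uniform sub-sampling with $C\log(2T)/n\le p\le c/2$, all sets have at most $2pn$ elements with high probability. The two theorems then give an all-or-nothing picture. While $p^2T$ is below a constant times $\kappa^2n$, no procedure produces a single complete sample on $\Theta_\kappa$, although $N^*$ can already be of order $n$. A polylogarithmic factor later, almost all $N^*$ samples are available.

## 5. Active covariance estimation

Now the indicators $\delta_i=1\{i\in S\}$ are independent Bernoulli variables, and we choose their means $p_i>0$ subject to $\sum_ip_i\le m$, for an integer $m\le n$. By (1), no choice gives $N^*$ much larger than $(m/n)^2T$, however small the effective rank. The benefit of low effective rank appears when we compare with slightly noisy complete observations.

### 5.1. Sub-sampling distribution for known variances

The next inequality uses the unbiased estimator of [1] as a test statistic.

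**Proposition 1.** *Let $\Gamma\succ0$ satisfy $\Gamma_{ii}\le\tau p_i$ whenever $p_i<1$. Then for all $\Omega\succeq\Gamma+4\tau I$ and all $h$,*
$$\mathbb E\|\Gamma_S^{-1/2}h_S\Gamma_S^{-1/2}\|_F^2\ge\|\Omega^{-1/2}h\Omega^{-1/2}\|_F^2 .$$

*Proof.* Put $Z=\Omega^{-1}h\Omega^{-1}$ and $\tilde Z_{ij}=Z_{ij}\delta_i\delta_j/\mathbb E(\delta_i\delta_j)$. With $\zeta_i=\delta_i/p_i-1$ and $u_i=Ze_i-Z_{ii}e_i/2$,
$$\tilde Z=Z+\sum_i\zeta_i(e_iu_i^\top+u_ie_i^\top)+\sum_{i<j}\zeta_i\zeta_jZ_{ij}(e_ie_j^\top+e_je_i^\top).$$
The variables $1,\zeta_i,\zeta_i\zeta_j$ are orthogonal. If $p_i=1$ then $\zeta_i=0$. Otherwise both $\Gamma_{ii}$ and $\Gamma_{ii}\mathbb E\zeta_i^2$ are at most $\tau$. Also
$$\operatorname{tr}[(\Gamma(ab^\top+ba^\top))^2]\le4(a^\top\Gamma a)(b^\top\Gamma b),\qquad u_i^\top\Gamma u_i\le2(Z\Gamma Z)_{ii}+Z_{ii}^2\Gamma_{ii}/2 .$$
Therefore
$$\mathbb E\operatorname{tr}[(\Gamma\tilde Z)^2]\le\operatorname{tr}[(\Gamma Z)^2]+8\tau\operatorname{tr}(Z\Gamma Z)+2\tau^2\|Z\|_F^2\le\operatorname{tr}[(\Omega Z)^2]=\operatorname{tr}(Zh).$$
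Since $\tilde Z$ is supported on $S\times S$ and has mean $Z$, Cauchy–Schwarz gives
$$\operatorname{tr}(Zh)^2\le\mathbb E\operatorname{tr}[(\Gamma\tilde Z)^2]\cdot\mathbb E\|\Gamma_S^{-1/2}h_S\Gamma_S^{-1/2}\|_F^2 .$$
The claim follows because $\operatorname{tr}(Zh)=\|\Omega^{-1/2}h\Omega^{-1/2}\|_F^2$. ∎

To make $\tau$ small we should take $p_i$ proportional to the variance of $x_i$, rather than to its standard deviation as in [1].

### 5.2. Sub-sampling distribution for estimated variances

By chi-square concentration, $CL\lceil n/m\rceil$ preliminary vectors, read $m$ coordinates at a time, give numbers $d_i\in[\Sigma_{ii}/2,2\Sigma_{ii}]$ with probability $1-\rho/4$. For the next $T$ vectors use
$$p_i=\min\Big\{1,\ \frac m2\Big(\frac{d_i}{\sum_jd_j}+\frac1n\Big)\Big\}.\tag{3}$$

**Theorem 3.** *Suppose $0<\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le r$, with $r$ known. If*
$$mT\ge(1+m/r)^2\,n^2\,(L/\epsilon)^{C},$$
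*then $T$ vectors sub-sampled according to (3) can be converted, in polynomial time and with error $\rho$, into $\lfloor(1-\epsilon)T\rfloor$ independent samples from $N(0,\Sigma+37(r/m)I)$.*

The matrix $\Sigma$ may be singular. When $\|\Sigma\|=1$, the trace is the effective rank, so the noise is small as soon as $m$ is large compared with the effective rank.

*Proof.* Put $\nu=r/m$. Add $N(0,\nu p_i)$ noise to each observed $x_i$, so that we sub-sample a vector with covariance $\Gamma=\Sigma+\nu\operatorname{diag}(p)$. If $p_i<1$ then $\Sigma_{ii}\le8\nu p_i$. Hence Proposition 1 applies with $\tau=9\nu$ and $\Omega=\Sigma+37\nu I$. On average, one source observation carries at least the information of one target observation.

Let $w=C(1+\nu L)$. Rescale the source so that $B_t$ consists of the rows $S_t$ of $\operatorname{diag}(wp_i)^{-1/2}$ and $D_t=\nu I/w$. Rescale the target by $w^{-1/2}$. Apply the matrix Bernstein inequality (Proposition 2 below) to $\sum_i(\delta_i/p_i)\Sigma^{1/2}e_ie_i^\top\Sigma^{1/2}$, whose random terms have norm at most $8\nu$. It shows that all $\Gamma_t(\Sigma)$ lie between $\kappa^{-1}I$ and $I$, where $\kappa=w/\nu\le CL(1+m/r)$.

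The scalar inequality gives $|S_t|\le CmL$ and $N_{ij}\ge Tp_ip_j/2$, so $|h|^2\ge T\|h\|_F^2/(2w^2)$. As $p_i\ge m/(2n)$, both designs satisfy
$$m_t\|B_thB_t^\top\|_F^2\le\frac{CLn^2}{mT}\,|h|^2,$$
which implies (2) for $\epsilon/2$ and $\rho/4$.

Finally, the information of one source observation is always at most $4\kappa^2n^2/m^2$ times its mean. By matrix Bernstein, the total is at least $(1-\epsilon/2)T$ times that mean. These events hold together with probability $1-\rho/4$. Apply Theorem 1 with $\epsilon/2$ and $\rho/4$. ∎

## 6. Proof of Theorem 1

The conversion passes through an observation of $\Sigma$ in exactly Gaussian noise. We first show that a rough observation of this kind, which we call a *helper*, is enough to cancel all nonlinear effects of $\Sigma$ on the data. With a helper, the data can then be turned into a much more precise observation of the same kind. Repeating this step builds the helper itself, starting from pure noise.

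### 6.1. Preliminaries

Put $\Lambda=C_*L/\epsilon$ and $K=\lceil3\Lambda\rceil$, where $C_*$ is a large absolute constant. All spaces below have dimension at most $e^\Lambda$. The letter $P$ denotes quantities bounded by $\Lambda^C$, with $C$ independent of $C_*$ and $C_0$. An error or a probability is *negligible* if it is at most $Pe^{-\Lambda}$, which is less than $\rho$. We choose $C_0$ last, so that $\ell_0=(\epsilon/L)^{C_0}$ is below each of the finitely many thresholds $1/P$ that occur.

Each step is described by the ideal law of its output given its input. A step outputs zero if it cannot be carried out. The error of a chain of steps is at most the sum of their errors, each averaged over the ideal law of its input. Our chains have at most $P$ steps.

**Proposition 2.**

1. *(Anderson [24].) If $z,z'$ are centered Gaussian and $\operatorname{Cov}z\preceq\operatorname{Cov}z'$, then every seminorm of $z$ is stochastically dominated by the same seminorm of $z'$.*
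2. *(Matrix Bernstein [25].) If $0\preceq Y_t\preceq bI$ are independent $d\times d$ matrices with $\sum_t\mathbb EY_t\preceq I$, then $\|\sum_t(Y_t-\mathbb EY_t)\|\le C(\sqrt{bx}+bx)$ with probability at least $1-2de^{-x}$.*

Let $E$ be the space of symmetric $n\times n$ matrices, equipped with some Euclidean norm $\|\cdot\|$. In Sections 6.1–6.3, $A_t$ are known linear maps from $E$ to symmetric $m_t\times m_t$ matrices, and $A(h)$ is the block diagonal operator on $\mathbb R^d$ with blocks $A_t(h)$. We assume
$$\|A(h)\|_F\le\|h\|,\qquad m_t\|A_t(h)\|_F^2\le\ell\|h\|^2,\tag{4}$$
with $\ell\ge e^{-\Lambda}$. The unknown parameter is $\theta\in E$, and $X=A(\theta)$. We are given $\omega$ such that
$$\Lambda^2\sqrt\ell\le\omega,\qquad\|X\|\le\omega,\qquad\omega\le1/P,$$
for a sufficiently large $P$.

For $z\in\mathbb R^d$ define $V_z:E\to\mathbb R^d$ by $V_zh=A(h)z$. A random vector has *size $b$* if it is centered Gaussian with covariance at most $b^2I$. The letters $g,\xi$ denote fresh standard Gaussian vectors, and $G$ a fresh standard Gaussian element of $E$.

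**Lemma 1.** *Let $z$ have size $b$ and be independent of $g$. Except with negligible probability,*
$$\|A(G)\|\le\Lambda^2\sqrt\ell,\qquad\|V_g^*V_g-\mathbb EV_g^*V_g\|\le\omega,\qquad\|V_z\|\le(1+\omega)b,\qquad\|V_z^*V_g\|\le\omega b .$$
*The first bound uses only the second inequality in (4).*

*Proof.* For a unit vector $u$, the Gaussian variable $u^\top A_t(G)u$ has variance at most $\ell/m_t$. A $1/4$-net with $9^{m_t}$ points [26] gives $\|A_t(G)\|\le C\sqrt{\ell\Lambda}$ except with probability $e^{-2\Lambda}$. Take a union bound over $t$.

Let $g'$ be an independent copy of $g$. Consider the independent quadratic forms $(h,h')\mapsto\|A_t(h)g_t+A_t(h')g'_t\|^2$ on $E\oplus E$. Their means add up to $\|A(h)\|_F^2+\|A(h')\|_F^2$. Set the $t$-th form to zero when $\|g_t\|^2+\|g_t'\|^2>Cm_t\Lambda$, an event of probability at most $e^{-2\Lambda}$. By rotation invariance this multiplies its mean by $1-O(e^{-\Lambda})$.

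The truncated forms have norm at most $C\ell\Lambda$. By matrix Bernstein, the sum is within $C\Lambda\sqrt\ell\le\omega$ of the untruncated mean. Its blocks give the remaining bounds for $z=bg'$, and Anderson's inequality extends them to any $z$ of size $b$. ∎

We use two elementary operations.

*Splitting.* Let $W\sim N(\theta,I/\pi)$, where we call $\pi$ the precision, and let $\pi=\sum_k\pi_k$. Draw independent $Z_k\sim N(0,I/\pi_k)$. The variables $W+Z_k-\sum_j\pi_jZ_j/\pi$ are independent with laws $N(\theta,I/\pi_k)$.

*Padding.* Let $W\sim N(\theta,s^2I)$, and let $U$ be a known linear map, independent of $W$, with $s\|U\|\le\beta$. Adding $N(0,\beta^2I-s^2UU^*)$ to $UW$ gives $U\theta+\beta\xi$, with $\xi$ independent of everything that preceded $W$. In particular, taking $U=V_z$ with $z$ of size $b$, we can produce
$$Xz+\beta\xi\qquad\text{for any }\beta\ge(1+\omega)sb.\tag{5}$$

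### 6.2. What a helper can do

All power series below have real coefficients.

**Lemma 2.** *Let $\varphi(x)=\sum_kc_kx^k$ and $\psi$ be power series bounded by $1$ on the open unit disc, and let $0\le b_k\le1/K$. There are computable $a_k\in[-3,3]$, with $a_1=0$ if $\psi'(0)=0$, such that the following holds. For every symmetric $Y$ with $\|Y\|\le1/2$ and every $u$ of size $1$, the law of*
$$\sum_{k=0}^KY^k(a_kg+c_ku+b_k\xi_k)\tag{6}$$
*given $u$ is $N(\varphi(Y)u,\,4I+\psi(Y))$, up to negligible error.*

*Proof.* The polynomial $q(x)=\sum_{k\le K}b_k^2x^{2k}$ is even and bounded by $1$ on the disc. So $f=\sqrt{4+\psi-q}$ is analytic and bounded by $3$ there. Let $a_k$ be its coefficients. Cauchy's estimate gives $|a_k|\le3$ and $|c_k|\le1$.

The covariance of (6) is therefore within $C2^{-K}$, in operator norm, of $f(Y)^2+q(Y)=4I+\psi(Y)\succeq3I$. Its mean is within $2^{-K}\|u\|$ of $\varphi(Y)u$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the average error is at most $Ce^{\Lambda/2}2^{-K}$. ∎

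A *helper* is an observation from $N(\theta,s_0^2I)$ with known $s_0\le\Lambda^2$, independent of everything else. We split it into $P$ copies of variance $s^2$, with $1\le s\le P$, and take a fresh copy for each use. The number of uses does not depend on $s$.

Multiplying by $X$ through (5) adds noise larger than the input. Part 2 of the next lemma shows that multiplying by $X^2$ adds very little.

**Lemma 3.** *With a helper, the following can be produced with negligible error.*

1. *A draw from $N(0,4I+\psi(Y(\theta)))$, with $\psi$ as in Lemma 2. Here $Y(h)$ is a known linear family of symmetric operators such that, except with negligible probability,*
$$\|Y(\theta)\|\le\tfrac12,\qquad\sup_{\|h\|\le1}\|Y(h)g\|\le\frac1{10sK}.$$
*The family may depend on earlier variables. The draw is then conditional on them, and the probability includes them.*
2. *The vector $X^2z+\beta\xi$, given $z$ of size $b$, for any $\beta\ge70s^2K\omega b$.*
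3. *A draw from $N(\varphi(X)u,\ \beta^2I+\psi(X))$, given $u$ of size $1$. Here $\Lambda^{-1}\le\beta\le1$, and $\varphi,\psi$ are power series with no constant or linear term, bounded by an absolute constant on $|x|<1/2$.*

*Proof.* 1) Put $Y=Y(\theta)$, $b_k=1/K$ and $z_{K+1}=0$. For $k=K,\dots,0$ compute
$$z_k=Yz_{k+1}+a_kg+b_k\xi_k .$$
Each $z_k$ has size $10$. By Anderson's inequality, the map $h\mapsto Y(h)z_{k+1}$ has norm at most $1/(sK)$ except with negligible probability. So padding implements each step. The vector $z_0$ is (6) with $\varphi=0$.

2) Scale to $b=1$. From a copy $W=\theta+sG$ form $v=A(W)z=Xz+sV_zG$. Given $W$, the vector $v$ has size $\|A(W)\|$. Applying Lemma 1 twice gives $\|A(W)\|\le2s\omega$ and $\|V_v\|\le4s\omega$. Padding with a second copy yields $Xv+4s^2\omega\xi$. Given $z$, this has law
$$N\big(X^2z,\ s^2XV_zV_z^*X+16s^4\omega^2I\big).\tag{7}$$
It remains to make the noise isotropic. On $\mathbb R^d\oplus E$ define
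$$Y(h)=\frac1\mu\begin{pmatrix}0&A(h)V_z\\V_z^*A(h)&0\end{pmatrix},\qquad\mu=30sK\omega .$$
By Lemma 1, $\|Y(\theta)\|\le2\omega/\mu$. For fresh $(g,G)$, the same lemma gives
$$\sup_{\|h\|\le1}\|Y(h)(g,G)\|\le\frac{\|V_{A(G)z}\|+\|V_z^*V_g\|}{\mu}\le\frac{3\omega}\mu=\frac1{10sK}.$$
Apply part 1 with $\psi(x)=-x^2$. The $\mathbb R^d$ component of the draw has covariance $4I-\mu^{-2}XV_zV_z^*X$. Multiply it by $s\mu$ and add it to (7). The covariance becomes $(16s^4\omega^2+4s^2\mu^2)I\preceq\beta^2I$, and we add white noise to reach $\beta^2I$.

3) Put $\mu=c\beta$ and $Y=X/\mu$. For small $c$, the series $2\beta^{-1}\varphi(\mu x)$ and $4\beta^{-2}\psi(\mu x)$ are bounded by $1$ on the unit disc. It suffices to compute (6) for these series and multiply by $\beta/2$. Note that $a_1=c_1=0$.

Choose $b_1=700s^2K\omega/\mu^2$ and $b_k=1/K$ for $k\neq1$. Since $b_1\le P\omega$, we may assume $b_1\le1/(2K)$. Starting from $z_{K+1}=z_{K+2}=0$, compute
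$$z_k=Y^2z_{k+2}+a_kg+c_ku+b_k\xi_k\qquad(k=K,\dots,1),$$
$$z_0=Y^2z_2+Yz_1+a_0g+c_0u+b_0\xi_0 .$$
All $z_k$ have size $10$, so part 2 implements each multiplication by $Y^2$ with any noise level at least $b_1$. The vector $z_1=Y^2z_3+b_1\xi_1$ has size $P\omega$. Hence (5) implements the single multiplication by $Y$ with noise level $b_0/\sqrt2$. We use the same level for $Y^2z_2$. Then $z_0$ equals (6). ∎

### 6.3. Conversions with almost no loss

**Proposition 3.** *Let $\epsilon/4\le\eta\le1$. The following conversions exist, with negligible error.*

1. *If $\|A(h)\|_F=\|h\|$ for all $h$: from $y\sim N(0,I+X)$ and a helper to $N(\theta,2(1+\eta)I)$.*
2. *From $N(\theta,2(1+\eta)^{-1}I)$ to $N(0,I+X)$.*

*Proof.* Let $J=\lceil20/\eta\rceil\le\Lambda$ and $t_j=j/J$.

1) For $0\le j<J$ put $d_j=y/J+(\xi_j-\bar\xi)/\sqrt J$, where $\bar\xi$ is the average of the $\xi_j$. Put $z_j=\sum_{i<j}d_i$. Then
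$$\operatorname{Cov}(d_i,d_j)=1\{i=j\}\,I/J+X/J^2 .$$
Gaussian conditioning shows that, given $d_0,\dots,d_{j-1}$,
$$Jd_j\sim N(F_jz_j,\ JI+F_j),\qquad F_j=X(I+t_jX)^{-1}.$$

Fix $1\le j<J$. The vector $z_j$ has covariance $t_j(I+t_jX)$, so it has size $1$. Apply Lemma 3(3) with $u=z_j$, $\beta=1$ and $\varphi(x)=\psi(x)=x-x/(1+t_jx)$. Adding the draw to $Jd_j$ gives a vector with conditional law
$$N\big(V\theta,\ (J+1)I+X\big),\qquad V=V_{z_j}.$$
In distribution, $z_j$ is $\sqrt{t_j(1-\omega)}\,g$ plus a vector of size $\sqrt{2\omega}$. By Lemma 1, the smallest singular value of $V$ is at least $\sqrt{t_j}(1-\omega)-2\sqrt{2\omega}$. Thus $R=(V^*V)^{-1}V^*$ satisfies $\|R\|^2\le(1+1/J)/t_j\le2J$. Multiplying by $R$ gives the conditional law
$$N\big(\theta,\ (J+1)RR^*+RXR^*\big).\tag{8}$$

To remove the unknown term, take $Y(h)=RA(h)R^*$ on $E$. We have $\|Y(\theta)\|\le2J\omega$. Also $R^*G=A(G')z_j$, where $G'=(V^*V)^{-1}G$ has size $2J$ given $z_j$. Hence
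$$\sup_{\|h\|\le1}\|Y(h)G\|\le\|R\|\,\|V_{A(G')z_j}\| .$$
The last norm is a seminorm of $G'$, so Anderson's inequality lets us replace $G'$ by $2JG$. Conditioning then on $G$, Lemma 1 bounds the right side by $P\omega\le1/(10sK)$.

Lemma 3(1) with $\psi(x)=-x$ now gives a draw from $N(0,4I-RXR^*)$, which we add to (8). The covariance becomes $(J+1)RR^*+4I$. It is known and at most $(J+7)I/t_j$, so we add noise to obtain $N(\theta,(J+7)I/t_j)$.

This is the law of the $j$-th output given $d_0,\dots,d_{j-1}$ and all earlier outputs. The outputs are therefore independent. Their precision-weighted average has variance $2(J+7)/(J-1)\le2(1+\eta)$, and we add noise to reach equality.

2) Let $\gamma=(J+1)/(J-1)$ and $z_0=0$. For $0\le j<J$ compute
$$z_{j+1}=z_j+\frac\gamma JXz_j+\frac{\xi_j}{\sqrt J}.$$
The covariance of $z_j$ is $J^{-1}\sum_{i<j}(I+\gamma X/J)^{2i}\preceq t_je^{2\gamma\omega}I$. By (5), step $j$ can be done with a copy of precision $\gamma^2(1+1/J)t_j/J$. These precisions sum to at most $\gamma^2/2$. We also reserve precision $1/J$ for a helper. The total is at most $(1+7/J)/2\le(1+\eta)/2$, so splitting supplies all the copies.

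Now $\operatorname{Cov}z_J=q(X)$, where $q$ is a polynomial bounded by $C$ on the unit disc, and $q(x)=1+(1+1/J)x+O(x^2)$. Apply Lemma 3(3) with $\varphi=0$, $\beta^2=1/J$ and $\psi(x)=1+(1+1/J)x-q(x)$. Adding the draw to $z_J$ gives covariance $(1+1/J)(I+X)$. Rescaling finishes the proof. ∎

### 6.4. Building a helper from the data

**Lemma 4.** *Consider a design with $\Gamma_t(\Sigma)\preceq2I$. Put $A_t(h)=B_thB_t^\top$ and give $E$ the norm $\|A(h)\|_F$. If (4) holds with $\ell\le1/P$ for a sufficiently large $P$, then the data can be converted to $N(\Sigma,CK\,I)$ with negligible error.*

*Proof.* Assign the observations uniformly at random to $K$ batches. By matrix Bernstein, the squared norm defined by each batch is between $1/(2K)$ and $2/K$ times the full squared norm. So each batch satisfies (4) in its own norm, with $2K\ell$ in place of $\ell$.

Work in the norm of one batch, and let $A$ and $\Gamma$ be its block diagonal maps. Suppose we hold an observation from $N(\Sigma,\sigma^2I)$ with $\sigma\ge24$, independent of the batch. Split it into $W_1,W_2$, each of variance $2\sigma^2$. Put
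$$\alpha=\sigma/8,\qquad\theta=(\Sigma-W_1)/\alpha,\qquad\omega=12\Lambda^2\sqrt{2K\ell}.$$
Lemma 1 gives $\|A(\theta)\|\le\omega$ except with negligible probability. Condition on such a $W_1$.

We have $\Gamma(W_1)\preceq(2+\alpha\omega)I\preceq\alpha I$. Add $N(0,\alpha I-\Gamma(W_1))$ to the batch and divide by $\sqrt\alpha$. The result has law $N(0,I+A(\theta))$. Moreover $(W_2-W_1)/\alpha$ is a helper for $\theta$. Proposition 3(1) with $\eta=1$ yields $N(\theta,4I)$. Multiplying by $\alpha$ and adding $W_1$ gives $N(\Sigma,(\sigma/4)^2I)$.

Adding noise turns this into $N(\Sigma,(\sigma/2)^2I)$ in the norm of the next batch. So each batch halves $\sigma$.

Start with $\sigma=24\cdot2^K$ and pure noise $N(0,\sigma^2I)$. The norm of $\Sigma$ is at most $2\sqrt M$, so this is within negligible distance of $N(\Sigma,\sigma^2I)$. After $K$ batches the variance is at most $C$ in the last batch norm, hence at most $CK$ in the full norm. Add noise to make it isotropic. ∎

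### 6.5. Conclusion of the proof

*Part 1.* Fix $\Sigma\in\Theta$ with $\mathcal I'_\Sigma\le(1-\epsilon)\mathcal I_\Sigma$. Write $\mathcal I_t$ for the information of a single observation of either design. Since $2\mathcal I_\Sigma(h)\ge|h|^2$, condition (2) gives
$$m_t\mathcal I_t(h)\le\ell_0\,\mathcal I_\Sigma(h).\tag{9}$$
Summing (2) over the source gives $\ell_0/\kappa^2\ge1/M\ge e^{-\Lambda}$, as required in (4).

Assign the source observations independently to three groups, with probabilities $\epsilon/10$, $\epsilon/10$ and $1-\epsilon/5$. By matrix Bernstein, except with negligible probability, each of the first two groups carries a fraction between $\epsilon/20$ and $\epsilon/6$ of both forms $|h|^2$ and $\mathcal I_\Sigma(h)$.

*Group 1: whitening.* Lemma 4 gives a matrix $\Sigma_1$ such that $\theta=\Sigma-\Sigma_1$ has size $P$ in the norm $|\cdot|$. By (2) and the first bound of Lemma 1, $\|B_t\theta B_t^\top\|\le P\sqrt{\ell_0}/\kappa$ for all observations of both designs. Condition on such a $\Sigma_1$, and define
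$$A_t(h)=\Gamma_t(\Sigma_1)^{-1/2}B_thB_t^\top\Gamma_t(\Sigma_1)^{-1/2}.$$
A whitened observation $\Gamma_t(\Sigma_1)^{-1/2}y_t$ outside group 1 has law $N(0,I+A_t(\theta))$. With $\omega=P\sqrt{\ell_0}$,
$$\|A_t(\theta)\|\le\omega,\qquad\|A_t(h)\|_F^2=(1+O(\omega))\,2\mathcal I_t(h).\tag{10}$$
By (9) and (10), the second inequality in (4) holds with $\ell=C\ell_0/\epsilon$ in each application below.

*Group 2: the helper.* Give $E$ the norm $\|h\|^2=\sum_{t\in\text{group }3}\|A_t(h)\|_F^2$. Apply Lemma 4 to the whitened second group, subtract $\Sigma_1$, and add noise to pass to this norm. We obtain $N(\theta,(CK/\epsilon)I)$, which is a helper.

*Group 3: the conversion.* Proposition 3(1) with $\eta=\epsilon/4$ turns the whitened third group into $W\sim N(\theta,2(1+\eta)I)$. By (10),
$$\sum_{t\in\text{target}}\|A_t(h)\|_F^2\le(1+C\omega)\frac{1-\epsilon}{1-\epsilon/3}\|h\|^2\le\frac{\|h\|^2}{(1+\eta)^2}.$$
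So the target satisfies (4) in the norm $\|h\|/(1+\eta)$. In that norm $W$ has variance $2/(1+\eta)$. Proposition 3(2) produces independent vectors with laws $N(0,I+A_t(\theta))$ for all target observations. Multiplying them by $\Gamma_t(\Sigma_1)^{1/2}$ gives the target data.

The total error is negligible. The procedure performs $P$ linear algebra operations in dimension $O(M+n^2)$, so it runs in polynomial time.

*Part 2.* This is the classical two-point argument. By (9) we may discard target observations until $1+\epsilon\le\mathcal I'_\Sigma(h)\le2$. For either design, let $v\in[1,2]$ be its information in direction $h$. Let $\lambda_k$ list the eigenvalues of all the matrices $\Gamma_t(\Sigma)^{-1/2}B_thB_t^\top\Gamma_t(\Sigma)^{-1/2}$. Then $\sum_k\lambda_k^2=2v$ and $|\lambda_k|\le\sqrt{2\ell_0}$.

The log likelihood ratio of $\Sigma+h$ to $\Sigma$ is distributed as
$$\frac12\sum_k\Big(\frac{\lambda_kg_k^2}{1+\lambda_k}-\log(1+\lambda_k)\Big)\quad\text{or}\quad\frac12\sum_k\big(\lambda_kg_k^2-\log(1+\lambda_k)\big)$$
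under $\Sigma$ and $\Sigma+h$ respectively. Up to $O(\sqrt{\ell_0})$, the means are $\mp v/2$ and the variances are $v$. By the Berry–Esseen theorem, the two data laws are at total variation distance
$$2\Phi(\sqrt v/2)-1+O(\sqrt{\ell_0}),$$
where $\Phi$ is the normal distribution function. This distance is larger for the target than for the source by at least $c\epsilon$. A conversion with error $\rho$ allows an increase of at most $2\rho$. ∎

## 7. Proof of Theorem 2

We compare how strongly a true sample and a converted sample respond to a perturbation of $\Sigma$. Since $n\ge1/c$, we may assume $n$ is large.

For a small absolute $c_1$, there is an orthogonal projection $\Pi$ of rank $\lceil c_1n\rceil$ with $\|\Pi_S\|\le1/2$ whenever $|S|\le c_1n$. To see this, project onto the range of a Gaussian $n\times\lceil c_1n\rceil$ matrix. By standard singular value bounds [26] and a union bound, with positive probability its smallest singular value is at least $3\sqrt n/4$, while all its submatrices with at most $c_1n$ rows have norm at most $\sqrt n/4$.

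Put $a=c_1/4$ and consider
$$\Sigma=\Sigma_0+\Delta,\qquad\Sigma_0=\tfrac12(I-\Pi)+\tfrac2\kappa\Pi,\qquad\|\Delta\|\le a/\kappa .$$
Then $\Sigma\in\Theta_\kappa$, $\frac34\Sigma_0\preceq\Sigma\preceq\frac54\Sigma_0$, and $\Sigma_S\succeq I/8$ for $|S|\le m$.

For $z\in\mathbb R^n$ let $w=\operatorname{sign}(\Sigma_0^{-1}z)\in\{\pm1\}^n$. Let $F(\Delta)=\mathbb E\,ww^\top$ when $z\sim N(0,\Sigma)$, and let $\hat F(\Delta)$ be the same expectation when $z$ is the output of the conversion. Both are smooth in $\Delta$. The difference $H=F-\hat F$ satisfies
$$|\operatorname{tr}(hH)|\le2\rho_0n\|h\|\quad\text{for all }h,\tag{11}$$
where $\|h\|$ is now the operator norm. Below, $\operatorname{div}$ is the divergence on symmetric matrices with the Frobenius inner product.

*A true sample.* Differentiating the Gaussian density gives
$$\operatorname{div}F=\tfrac12\mathbb E\big[(w^\top\Sigma^{-1}z)^2-w^\top\Sigma^{-1}w\big].$$
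We have $w^\top\Sigma^{-1}w\le\kappa n$ and
$$w^\top\Sigma^{-1}z=\|\Sigma_0^{-1}z\|_1-w^\top\Sigma_0^{-1}\Delta\Sigma^{-1}z .$$
The coordinates of $\Sigma_0^{-1}z$ have variances at most $\kappa$, with sum at least $3c_1\kappa n/8$. So the first term has mean at least $c_1n\sqrt\kappa/4$. The second has absolute mean at most $an\sqrt\kappa/2$. By Jensen's inequality,
$$\operatorname{div}F\ge c_2\kappa n^2\tag{12}$$
for an absolute $c_2>0$.

*A converted sample.* The sampling rule and the conversion do not depend on $\Sigma$. Hence $\operatorname{div}\hat F=\mathbb E\,Q(w)$, where
$$Q(u)=\frac12\sum_{t=1}^T\big[(u_{S_t}^\top\Sigma_{S_t}^{-1}y_t)^2-u_{S_t}^\top\Sigma_{S_t}^{-1}u_{S_t}\big].$$
Fix a sign vector $u$. Given the past and $S_t$, the $t$-th bracket is a centered $\chi^2_1$ variable times a factor in $[0,8m]$. Therefore
$$\mathbb Ee^{\lambda Q(u)}\le e^{32\lambda^2m^2T}\qquad\text{for }0<\lambda\le1/(16m).$$
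Summing over the $2^n$ sign vectors, taking logarithms and optimizing $\lambda$ gives
$$\operatorname{div}\hat F\le\mathbb E\max_uQ(u)\le Cm(\sqrt{nT}+n).\tag{13}$$
Suppose $(m/n)^2T<c\kappa^2n$. For small $c$, (12) and (13) give $\operatorname{div}H\ge c_2\kappa n^2/2$ on the whole ball $\|\Delta\|\le a/\kappa$.

*Integration by parts.* Let $\Delta=\sigma G$, with $G$ standard Gaussian for the Frobenius norm. Choose $\sigma=a/(C\kappa\sqrt n)$ so that $\|\Delta\|\le a/(2\kappa)$ with probability at least $1/2$. Define the cutoff
$$\chi(\Delta)=\min\{1,(2-2\kappa\|\Delta\|/a)_+\},$$
which is $2\kappa/a$-Lipschitz in operator norm. By (11), $\|H\|\le2\rho_0n$. Gaussian integration by parts and (11) now give
$$\frac{c_2\kappa n^2}4\le\mathbb E[\chi\operatorname{div}H]=\sigma^{-2}\mathbb E[\chi\operatorname{tr}(\Delta H)]-\mathbb E\operatorname{tr}(H\nabla\chi)\le C\rho_0\kappa n^2 .$$
This is impossible for small $\rho_0$. ∎

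## 8. Conclusion

Once every pair of variables has been seen together a nearly linear number of times, incomplete Gaussian data can be exchanged for complete data at the rate set by the fraction of missing information. The exchange is efficient and serves all inference tasks at once. With active sampling and small effective rank, it costs a little white noise and almost no samples.

The results assume centered Gaussian data, and sampling that does not depend on the vector being sampled. A polylogarithmic gap remains between the thresholds in Corollary 1 and Theorem 2, and we have not optimized the exponent $C_0$. Below the threshold of Theorem 2, where sparse methods often operate, any conversion must use further structure of $\Sigma$.
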